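# Spectral Density Estimation via Ranked Wavelet Shrinkage: Exact Rates in $L_u$ Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax rate, including all logarithmic factors, for estimating the spectral density of a centered stationary Gaussian series in $L_u$ loss, $1\le u\le\infty$. The classes are Besov balls with indices $0<p,q\le\infty$, where $p\ge1$ if $u=1$. The only smoothness condition is $\sigma>(1/p-1/u)_+$, which is necessary for uniform consistency. The spectrum may vanish and may be unbounded. Besides the regular and sparse zones known from white noise, there is a third zone, governed by peaks of width $1/n$. One soft thresholding estimator attains all these rates without knowing the ball or the loss. Its thresholds depend on the ranks of the empirical wavelet coefficients and on the ordered local means of the periodogram.

**Key Words and Phrases:** Adaptive Estimation; Besov Space; Minimax Rate; Periodized Meyer Wavelets; Rank-dependent Threshold; Unbounded Spectral Density.

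## 1 Introduction

Let $X_1,\dots,X_n$ be consecutive values of a real, centered, stationary Gaussian sequence with spectral density $f$ on $T=\mathbf R/\mathbf Z$, so that
$$EX_tX_{t+k}=\int_T f(x)e^{2\pi ikx}\,dx .$$
We take $n=2^L\ge4$. Other sample sizes reduce to this case by discarding fewer than half of the data. Our estimator is built in four steps.

[1] Form the tapered periodogram $I=|d|^2$, where
$$d(x)=\sqrt{\frac{8}{3n}}\sum_{t=1}^n\sin^2\Big(\frac{\pi t}{n}\Big)X_te^{-2\pi itx}.$$

[2] For $0\le j\le L$ and $0\le k<2^j$, compute wavelet coefficients and local means,
$$y_{j,k}=2^j\int_T I\psi_{j,k},\qquad V_{j,k}=2^j\int_{\Delta_{j,k}}I,\qquad \Delta_{j,k}=[k2^{-j},(k+1)2^{-j}).$$
Here $\psi_{j,k}$ are the periodized Meyer wavelets, normalized as in Section 2.1.

[3] Let $V_j^{**}(M)$ be the average of the $M$ largest $V_{j,k}$. Put $\delta_j=(2^j/n)^{1/2}$, $\Lambda_j(x)=\delta_j\sqrt x+\delta_j^2x$ and
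$$t_j(r)=\lambda\max_{r\le M\le 2^j}V_j^{**}(M)\,\Lambda_j\Big(\log\frac{eM}{r}\Big),\qquad 1\le r\le 2^j, \tag{1}$$
where $\lambda$ is a fixed constant. If $|y_{j,k}|$ is the $r$-th largest at level $j$, with ties broken by $k$, set
$$\hat\beta_{j,k}=\operatorname{sgn}(y_{j,k})\,\big(|y_{j,k}|-t_j(r)\big)_+ .$$

[4] Return $\hat f=\int_T I+\sum_{j=0}^L\sum_k\hat\beta_{j,k}\psi_{j,k}$.

Gao (1996) applied soft thresholding with Meyer wavelets to this problem. His main theorem bounds the squared $L_2$ risk by a multiple of $(\log n)^2n^{-2\sigma/(2\sigma+1)}$ over Besov balls with $p\ge1$ and $\sigma>1/p$. Neumann (1996) reached the optimal $L_2$ rate with suitably tuned thresholds, also for non-Gaussian series. Comte (2001) obtained minimax adaptation in $L_2$ by model selection, with a penalty involving $\|f\|_\infty$ or an estimate of it, and gave extensions to long memory. Fryzlewicz, Nason and von Sachs (2008) built thresholds from local averages of the periodogram. For other losses, Bentkus (1985) found the minimax $L_u$ rates over Hölder classes, and Klockmann and Krivobokova (2024) gave an estimator that is rate optimal in sup-norm for Hölder spectra bounded away from zero.

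The condition $\sigma>1/p$ makes the ball uniformly bounded. Without it the noise in the periodogram, whose standard deviation is roughly proportional to $f$, has no uniform bound. For probability densities, Birgé (2014) and Sart (2021) showed that unboundedness can change the rates of Donoho et al. (1996). We are not aware of a published determination of the spectral density rates over the full range considered here.

Let $\mathcal B=\mathcal B^\sigma_{p,q}(C)$ be the set of spectral densities of Besov norm at most $C$ (Section 2.3), and let
$$R_n(\tilde f,\mathcal B)=\sup_{f\in\mathcal B}E\|\tilde f-f\|_u^2 .$$
Throughout,
$$\sigma>0,\qquad 0<p,q\le\infty,\qquad 1\le u\le\infty,\qquad p\ge1\ \text{ if } u=1. \tag{2}$$
Write
$$a=\sigma-\frac1p,\qquad s=\sigma-\Big(\frac1p-\frac1u\Big)_+,\qquad \nu=\frac{\sigma}{2\sigma+1}.$$
Put $H=L^{(1-1/q)_+}$ if $a=0$, and $H=1$ otherwise. For $s>0$, define $\rho_n$ by the following table.

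| Zone | Condition | $\rho_n$ |
|---|---|---|
| regular | $a\ge0$ and $u<p(2\sigma+1)$; or $a<0$ and $s>\nu$ | $n^{-\nu}$ |
| sparse | $a\ge0$, and $u>p(2\sigma+1)$ or $u=\infty$ | $(H^2L/n)^{s/(2a+1)}$ |
| sparse, boundary | $a\ge0$ and $u=p(2\sigma+1)<\infty$ | $(H^2L/n)^{s/(2a+1)}L^{(1-p/q)_+/u}$ |
| peak | $a<0$ and $s<\nu$ | $n^{-s}$ |
| peak, boundary | $a<0$ and $s=\nu$ | $n^{-s}L^{(1/u-1/q)_+}$ |

**Theorem 1** *There is a constant $\lambda_0$, depending only on the wavelet, with the following property. Fix $\lambda\ge\lambda_0$. For all parameters satisfying (2) and $s>0$, and all $C>0$,*
$$R_n\big(\hat f,\mathcal B^\sigma_{p,q}(C)\big)\le C_1C^2\rho_n^2,$$
*where $C_1$ depends only on $\sigma,p,q,u,\lambda$ and the wavelet.*

**Theorem 2** *Under (2) and $s>0$, there is $C_2>0$, independent of $n$ and $C$, such that*
$$\inf_{\tilde f}R_n\big(\tilde f,\mathcal B^\sigma_{p,q}(C)\big)\ge C_2C^2\rho_n^2,$$
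*the infimum being over all estimators. If (2) holds and $s\le0$, the same bound holds with $\rho_n=1$.*

Thus adaptation to $\sigma,p,q,C$ and $u$ costs only a constant factor.

For $u=2$ the squared risk has order $n^{-2\sigma/(2\sigma+1)}$ whenever $1/p-1/2<2\sigma^2/(2\sigma+1)$. This covers the whole range of Gao's theorem, with no logarithm. It also covers the Bump Algebra and bounded variation, for which $\sigma=1/p=1$. For $u=2$ and $p=1$, the usual rate holds for $\sigma>(1+\sqrt5)/4$ and is replaced by $n^{-(2\sigma-1)}$ for $1/2<\sigma<(1+\sqrt5)/4$.

Section 2 fixes the basis and the classes. Section 3 describes the noise and the role of the thresholds. Section 4 contains the proofs.

## 2 Wavelet Representation of the Spectrum

On $T$, $|x|$ denotes the distance to $0$. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the fixed exponents, on $\lambda$ and on the wavelet. They never depend on $n$, $f$ or the level.

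### 2.1 Periodized Meyer Wavelet Basis

Let $\Psi$ be a real Meyer wavelet with an infinitely differentiable bell. It is a Schwartz function, and we center it so that $\Psi(1-x)=\Psi(x)$. Put
$$\psi_{j,k}(x)=\sum_{l\in\mathbf Z}\Psi(2^j(x+l)-k),\qquad \beta_{j,k}(h)=2^j\int_T h\psi_{j,k},\qquad x_{j,k}=k2^{-j}.$$
For a vector $b$ of length $N$, let $|b|_v=(N^{-1}\sum|b_k|^v)^{1/v}$, with the maximum for $v=\infty$. We use the following standard facts (Meyer, 1990; Daubechies, 1992, §9.3).

[1] The functions $1$ and $2^{j/2}\psi_{j,k}$ form an orthonormal basis, and $\psi_{j,k}(-x)=\psi_{j,2^j-1-k}(x)$.

[2] $\psi_{j,k}$ is a trigonometric polynomial with frequencies $2^j/3<|l|<2^{j+2}/3$.

[3] For every $\gamma>0$, $|\psi_{j,k}(x)|\lesssim(1+2^j|x-x_{j,k}|)^{-\gamma}$.

[4] For $1\le v\le\infty$, $\|\sum_kb_k\psi_{j,k}\|_v\lesssim|b|_v$ and $|\beta_j(h)|_v\lesssim\|h\|_v$, where $\beta_j(h)=(\beta_{j,k}(h))_k$.

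### 2.2 Rearrangements

Let $b^*(r)$ be the $r$-th largest of the $|b_k|$, and let $b^{**}(r)$ be the average of the $r$ largest. A sequence indexed by rank is evaluated at a non-integer by rounding the argument up. Then
$$(b+b')^*(r)\le b^*(r/2)+b'^*(r/2). \tag{3}$$
For $v\ge1$ and an integer $c\ge1$, replacing $r$ by $r/c$ multiplies the norm $|\cdot|_v$ of such a sequence by at most $c$.

For $N\le n$, define
$$\mathcal Hb(m)=\max_{m\le M\le N}b^{**}(M)\log(eM/m).$$
With $L_u=1$ for $u<\infty$ and $L_\infty=L$, we have
$$|\mathcal Hb|_u\lesssim L_u|b|_u,\qquad 1<u\le\infty. \tag{4}$$
This is immediate for $u=\infty$. For $u<\infty$, use $\mathcal Hb(m)\le\sum_{i\ge0}(i+2)b^{**}(2^im)\mathbf 1\{2^im\le N\}$. By monotonicity the $i$-th term has norm at most $(i+2)2^{-i/u}|b^{**}|_u$. Hardy's inequality $|b^{**}|_u\le\frac u{u-1}|b|_u$ then gives (4).

For a function $h$ and $0<w\le1$, put $h^{**}(w)=\sup_{|S|=w}w^{-1}\int_S|h|$. This is subadditive in $h$ and nonincreasing in $w$. For $1\le v<\infty$,
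$$h^{**}(w)\le w^{-1/v}\|h\|_v,\qquad \|h\|_v^v\le\int_0^1h^{**}(w)^v\,dw. \tag{5}$$

### 2.3 Smoothness Classes

Write $\beta_j=\beta_j(f)$, $f_j=\sum_k\beta_{j,k}\psi_{j,k}$ and $c_j=2^{j\sigma}|\beta_j|_p$ for $j\ge0$. Put $f_{-1}=\int f$ and $c_{-1}=|\int f|$. The Besov (quasi-)norm is
$$\|f\|_{\sigma,p,q}=c_{-1}+\|(c_j)_{j\ge0}\|_{\ell_q}.$$
The class $\mathcal B^\sigma_{p,q}(C)$ consists of the even, nonnegative, integrable $f$ with $\|f\|_{\sigma,p,q}\le C$. Comparison of finite-dimensional norms gives
$$|\beta_j|_u\le c_j2^{-js},\qquad \beta_j^*(r)\le c_j2^{-j\sigma}(r2^{-j})^{-1/p},\qquad \|f_j\|_v\lesssim c_j2^{-j(a+1/v)}\quad(v\ge p\vee1). \tag{6}$$

We also use the regularized sequence $\bar c_l=\sum_{i\ge-1}c_i2^{-\vartheta|i-l|}$, for a small fixed $\vartheta\in(0,1/2]$. It satisfies
$$c_l\le\bar c_l,\qquad \bar c_i\le2^{\vartheta|i-l|}\bar c_l,\qquad \|\bar c\|_{\ell_q}\lesssim\|f\|_{\sigma,p,q}. \tag{7}$$

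## 3 Ranked Wavelet Shrinkage Estimation

Multiplying the data by $c$ multiplies both $f$ and $\hat f$ by $c^2$. We therefore take $C=1$. We also assume $f\ne0$, since otherwise $\hat f=0$.

Let $D$ be the function $d$ of step [1] with every $X_t$ replaced by $1$. The third differences of the taper, extended by zero, have absolute sum $O(n^{-5/2})$. Summation by parts gives $|D(x)|\lesssim\sqrt n(1+n|x|)^{-3}$. The kernel $K=|D|^2$ has integral one, and
$$E\,d(x)\overline{d(x')}=\int_T f(y)D(x-y)\overline{D(x'-y)}\,dy,\qquad g:=EI=f*K>0. \tag{8}$$
For bounded real $\phi$, put $Q(\phi)=\int\phi\,(I-g)$. The noise at level $j$ is the vector $z_j=y_j-\beta_j$, with entries
$$z_{j,k}=Q(2^j\psi_{j,k})+\beta_{j,k}(g-f).$$

Its size is governed by local averages of $f$. Let $\eta_j$ be the probability density on $T$ proportional to $(1+2^j|x|)^{-2}$. Then $\eta_j(x)\asymp2^j(1+2^j|x|)^{-2}$. Put $F_j=f*\eta_j>0$. We have $g\lesssim F_L$ and
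$$F_j(x)\le(1+2^j|x-x'|)^2F_j(x'). \tag{9}$$
For a random variable $Y$ we write $[Y]_\gamma=(E|Y|^\gamma)^{1/\gamma}$.

**Remark 1.** Rank-dependent thresholds of size $\sqrt{\log(eN/r)}$ come from false discovery rate thresholding (Abramovich et al., 2006) and SLOPE (Su and Candès, 2016). Local periodogram means as a noise scale come from Fryzlewicz et al. (2008). In (1) the number $N$ of coefficients is replaced by the number $M$ of locations that share a given noise level, and we maximize over $M$. An isolated high peak therefore incurs no logarithm.

**Remark 2.** The height of a peak of width $1/n$ cannot be estimated consistently, so the thresholds need not dominate the noise with high probability. Lemma 4 shows instead that the excess is small in $L_u$.

**Remark 3.** Symmetrizing $\hat f$ and taking its positive part yields a spectral density and does not increase any $L_u$ loss.

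**Remark 4.** The results concern rates, and the value of $\lambda_0$ given by the proof is conservative. The proofs use the Gaussian assumption. The case $u=1$, $p<1$ is not treated.

## 4 Technical Details

### 4.1 A Deterministic Inequality

**Lemma 1** *Let $y=\beta+z\in\mathbf R^N$. Let $t$ and $R$ be nonnegative nonincreasing sequences with $z^*(r/2)\le t(r)+R(r)$ for $r=1,\dots,N$. Let $\hat\beta$ be obtained by soft thresholding the coordinate of $y$ of rank $r$ at $t(r)$. Then*
$$(\hat\beta-\beta)^*(r)\le2(\beta^*\wedge t)(r/4)+R(r/4).$$

**Proof:** Let $r_k$ be the rank of $|y_k|$. From $|\hat\beta_k-\beta_k|\le|z_k|+t(r_k)$ and (3),
$$(\hat\beta-\beta)^*(r)\le z^*(r/2)+t(r/2)\le2t(r/4)+R(r/4).$$
Again by (3), $|\hat\beta_k|=(y^*(r_k)-t(r_k))_+\le\beta^*(r_k/2)+R(r_k)$. The right side is nonincreasing in $r_k$, so $\hat\beta^*(r)\le\beta^*(r/2)+R(r)$. Hence
$$(\hat\beta-\beta)^*(r)\le\hat\beta^*(r/2)+\beta^*(r/2)\le2\beta^*(r/4)+R(r/4).\qquad\square$$

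### 4.2 Quadratic Forms and Local Averages

**Lemma 2** *$Q(\phi)$ is distributed as $\sum_i\mu_i(\xi_i^2-1)$, with independent standard normal $\xi_i$, where*
$$\sum_i\mu_i^2\lesssim n^{-1}\|\phi F_L\|_2^2,\qquad \max_i|\mu_i|\lesssim n^{-1}\|\phi F_L\|_\infty .$$
*The constants are absolute.*

**Proof:** Use (8), the inequality $1+n|x-x'|\le(1+n|x-y|)(1+n|x'-y|)$ and Cauchy–Schwarz. They show that
$$k(x,x')=\frac{E\,d(x)\overline{d(x')}}{\sqrt{F_L(x)F_L(x')}}\qquad\text{satisfies}\qquad|k(x,x')|\lesssim(1+n|x-x'|)^{-2}.$$
Write the data as $\Gamma^{1/2}\xi$ with $\xi$ standard normal. Let $S:\mathbf C^n\to L_2(T)$ be the linear map $\xi\mapsto d/\sqrt{F_L}$. The operator $SS^*$ has kernel $k$, so $\|S\|^2\lesssim1/n$ by Schur's test.

Let $\mathsf M$ be multiplication by $\phi F_L$. Then $\int\phi I=\xi'S^*\mathsf MS\xi$. The Hermitian matrix $S^*\mathsf MS$ has operator norm $\lesssim\|\phi F_L\|_\infty/n$. Its squared Hilbert–Schmidt norm is
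$$\iint(\phi F_L)(x)\,(\phi F_L)(x')\,|k(x,x')|^2\,dx\,dx'\lesssim n^{-1}\|\phi F_L\|_2^2 .$$
Taking the real part of the matrix preserves the quadratic form on real vectors and increases neither norm. Diagonalize the resulting symmetric matrix. $\square$

We use two standard facts about such variables:
$$Ee^{Q}\le e^{2\sum\mu_i^2}\ \text{ if }\max|\mu_i|\le\tfrac14,\qquad\quad [Q]_\gamma\le(\gamma-1)[Q]_2\ \text{ for }\gamma\ge2. \tag{10}$$
The first follows from $-\mu-\frac12\log(1-2\mu)\le2\mu^2$ for $|\mu|\le1/4$. The second is hypercontractivity (Janson, 1997, Chapter 5).

In the rest of this subsection and in the next, we assume
$$1<u\le\infty,\qquad 0<s_0<\tfrac12,\qquad \|f\|_{s_0,u,\infty}\le1. \tag{11}$$
Put $\kappa=(1/u-1/2)_+$, so that $\kappa<1/2$.

**Lemma 3** *Assume (11).*

*(a) $\|f-F_i\|_u\lesssim2^{-is_0}$, $\ \|f-g\|_u\lesssim n^{-s_0}$, and $|\beta_j(g-f)|_u\lesssim\delta_j^22^{-js_0}$.*

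*(b) There are functions $\Omega_i\ge|F_{i+1}-F_i|$ such that*
$$\big|(\Omega_i(x_{j,k}))_k\big|_u\lesssim2^{-is_0}\quad(i\le j),\qquad\quad |\omega_{i,j}|_u\lesssim2^{(i-j)\kappa-is_0}\quad(i\ge j),$$
*where $\omega_{i,j}$ has entries $\omega_{i,j,k}=(2^j\int_{\Delta_{j,k}}\Omega_i^2)^{1/2}$.*

**Proof:** Bernstein's inequality for trigonometric polynomials gives
$$\|f(\cdot+t)-f\|_u\lesssim\sum_j(1\wedge2^j|t|)2^{-js_0}\lesssim|t|^{s_0}.$$
Integrating against $\eta_i$ or $K$ gives the first two bounds. By the frequency support of $\psi_{j,k}$, we have $\beta_j(g-f)=\beta_j(K*h-h)$ with $h=f_{j-1}+f_j+f_{j+1}$. The third bound follows from
$$\|K*h-h\|_u\le\|h'\|_u\int|t|K(t)\,dt\lesssim2^{j}2^{-js_0}/n .$$

For (b), set
$$\Omega_i(x)=\iint|f(t)-f(t')|\,\eta_i(x-t)\,\eta_{i+1}(x-t')\,dt\,dt' .$$
Minkowski's inequality gives $\|\Omega_i\|_u\lesssim2^{-is_0}$. As in (9), $\Omega_i(x)\le36\,\Omega_i(x')$ when $|x-x'|\le2^{-i}$. This proves the bound for $i\le j$.

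Let $i\ge j$. For $u\ge2$, Jensen's inequality gives $|\omega_{i,j}|_u\le\|\Omega_i\|_u$. For $u<2$, the function $\Omega_i$ is comparable on $\Delta_{j,k}$ to a step function with $2^{i-j}$ equal steps. Therefore $\omega_{i,j,k}\lesssim2^{(i-j)\kappa}(2^j\int_{\Delta_{j,k}}\Omega_i^u)^{1/u}$, and the bound follows. $\square$

### 4.3 An Oracle Inequality

**Lemma 4** *There is $\lambda_0$, depending only on the wavelet, such that the following holds under (11) for $\lambda\ge\lambda_0$. For each $j\le L$ there is a random nonnegative nonincreasing sequence $R_j$ with*
$$z_j^*(r/2)\le t_j(r)+R_j(r)\quad(1\le r\le 2^j),\qquad \big[\,|R_j|_u\big]_2\lesssim L_u\,\delta_j\sum_{i=j}^L2^{(i-j)\kappa-is_0}. \tag{12}$$

**Proof:** Put $N=2^j$ and drop $j$ from $\delta,\Lambda,t,V,x_k,\Delta_k$. Let $\mathsf F_k=F_j(x_k)$ and $B=\{F_L>2F_j\}$. Write $z_j=\zeta'+\zeta''+\beta_j(g-f)$, where
$$\zeta'_k=Q(N\psi_{j,k}\mathbf 1_{B^c}),\qquad \zeta''_k=Q(N\psi_{j,k}\mathbf 1_B).$$

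*Step 1: the contribution of $B$.* On $B$ we have $F_L\le2(F_L-F_j)\le2\sum_{i=j}^{L-1}\Omega_i$. Lemma 2 and the decay of the wavelet give
$$[\zeta''_k]_2\lesssim\delta\sum_{i=j}^{L-1}\sum_{k'}(1+N|x_k-x_{k'}|)^{-2}\,\omega_{i,j,k'} .$$
By (10), $[\,|\zeta''|_u]_2\lesssim L_u\big|([\zeta''_k]_2)_k\big|_u$. Here we use $\gamma=u\vee2$ for $u<\infty$ and $\gamma=L$ for $u=\infty$. Young's convolution inequality and Lemma 3 now show that $\zeta''+\beta_j(g-f)$ satisfies the norm bound required of $R_j$ in (12).

*Step 2: joint tails off $B$.* Put
$$Z_k=\zeta'_k/\mathsf F_k,\qquad Z'_k=Q(N\mathbf 1_{\Delta_k\setminus B})/\mathsf F_k .$$
Off $B$, (9) gives $F_L(x)\le2\mathsf F_k(1+N|x-x_k|)^2$. Hence $\sum b_kZ_k$ and $\sum b_kZ'_k$ are both of the form $Q(\phi)$ with
$$|\phi(x)|F_L(x)\lesssim N\sum_k|b_k|(1+N|x-x_k|)^{-2}.$$
The right side has supremum $\lesssim N\max|b_k|$ and squared $L_2$ norm $\lesssim N\sum b_k^2$. By Lemma 2 and (10), there is $A\ge1$, depending only on the wavelet, such that
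$$E\exp\Big(\sum b_kZ_k\Big)\le\exp\Big(A^2\delta^2\sum b_k^2\Big)\qquad\text{if }\max|b_k|\le\frac1{A\delta^2}, \tag{13}$$
and the same holds for $Z'$.

Let $S$ be a set of indices and let $\ell_k>0$. Apply (13) with $b_k=\pm\ell_k/(A\Lambda(\ell_k))$ on $S$ and $b_k=0$ elsewhere. Markov's inequality and a sum over the signs give
$$P\{|Z_k|>5A\Lambda(\ell_k)\text{ for all }k\in S\}\le\prod_{k\in S}2e^{-4\ell_k}. \tag{14}$$

*Step 3: a random scale.* Relabel the indices, deterministically, so that $\mathsf F_1\ge\dots\ge\mathsf F_N$. For an integer $l\ge0$, consider two events.

(E1) For every $m\in\{1,\dots,N\}$, fewer than $m$ indices $k\ge m$ have $|Z_k|>5A\Lambda(\ell_k)$, where $\ell_k=\log(e(k\vee2^l)/m)$.

(E2) For every $M$ with $2^l\le M\le N$, we have $\sum_{k\le M}Z'_k\ge-M/8$.

For fixed $m$,
$$\sum_{k\ge m}2e^{-4\ell_k}\le3e^{-4}m\,(1\wedge m2^{-l})^3 .$$
Sum (14) over the sets of size $m$ and use $m!\ge(m/e)^m$. The probability that (E1) fails at $m$ is at most
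$$\big\{3e^{-3}(1\wedge m2^{-l})^3\big\}^m\le6^{-m}m^38^{-l}.$$
By (13) with $b_k=-1/(16A^2)$ for $k\le M$, the probability that (E2) fails at $M$ is at most $e^{-M/(256A^2)}$.

From now on let $l$ be the least integer for which both events hold. Summing over $m$ and $M$ gives
$$P\{l>i\}\lesssim8^{-i}. \tag{15}$$
In (E1), discard the first $m-1$ indices and the at most $m-1$ exceptional ones. For $2m-1\le N$ this yields
$$\zeta'^*(2m-1)\le5A\max_{m\le M\le N}\mathsf F^*(M)\,\Lambda\Big(\log\frac{e(M\vee2^l)}m\Big). \tag{16}$$

*Step 4: replacing $\mathsf F$ by $V$.* Put $U_k=N\int_{\Delta_k}(|g-F_j|+|F_L-F_j|)$. Lemma 3 gives $|U|_u\lesssim2^{-js_0}$. Since $F_j\le F_L-F_j$ on $B$,
$$g\mathbf 1_{B^c}\ge F_j-|g-F_j|-|F_L-F_j| .$$
Also $I\ge0$, and $F_j\ge\mathsf F_k/4$ on $\Delta_k$. Hence $V_k+U_k\ge\mathsf F_k(1/4+Z'_k)$. Divide by $\mathsf F_k$, sum over $k\le M$ and use (E2):
$$\mathsf F^*(M)\le8\,\big(V^{**}(M)+U^{**}(M)\big),\qquad2^l\le M\le N. \tag{17}$$

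The ranks below $2^l$ are handled by smoothness. Suppose first that $l<j$. Put $G_k=F_{j-l-1}(x_k)$ and $\Pi=\mathsf F-G$. By (9), at least $2^{l+1}$ of the $G_k$ are at least $\max G/4$. So (3) gives
$$\max G\le4G^*(2^{l+1})\le4\mathsf F^*(2^l)+4\Pi^*(2^l).$$
For $M<2^l$ it follows that $\mathsf F^*(M)\le\max G+\Pi^*(M)\le4\mathsf F^*(2^l)+5\Pi^*(M)$. Together with (17), this shows that for all $M\le N$,
$$\mathsf F^*(M)\le32V^{**}(M\vee2^l)+32U^{**}(M)+5\Pi^*(M). \tag{18}$$
If $l\ge j$, put $\Pi=\mathsf F$. Then (18) holds with its first term omitted.

In both cases
$$|\Pi|_u\lesssim2^{(l-j)s_0}. \tag{19}$$
For $l<j$ this follows by summing Lemma 3(b) over $j-l-1\le i<j$. For $l\ge j$ it follows from $|\mathsf F|_u\le4\|f\|_u\lesssim1$.

*Step 5: conclusion.* Insert (18) in (16). We have $\Lambda(x)\le2\delta x$ for $x\ge1$, and $\log(e(M\vee2^l)/m)\le(1+l)\log(eM/m)$. Therefore
$$\zeta'^*(2m-1)\le\frac{160A}{\lambda}\,t(m)+320A(1+l)\,\delta\,(\mathcal HU+\mathcal H\Pi)(m).$$
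Take $m=\lceil r/8\rceil$, so that $2m-1\le\lceil r/4\rceil$. For $M\ge m$ and $M'=M\vee r$,
$$V^{**}(M)\le8V^{**}(M'),\qquad \log(eM/m)\le4\log(eM'/r).$$
Thus $t(m)\le32\,t(r)$. Set $\lambda_0=5120A$. By (3), the first inequality in (12) holds with
$$R_j(r)=320A(1+l)\,\delta\,(\mathcal HU+\mathcal H\Pi)(r/8)+\big(\zeta''+\beta_j(g-f)\big)^*(r/4).$$
By (15) and $s_0<1/2$, we have $E\{(1+l)^22^{2ls_0}\}\lesssim1$. The norm bound in (12) now follows from (4), (19) and Step 1. $\square$

**Theorem 3** *Assume (11) and $\lambda\ge\lambda_0$. Then $\hat f-f=\sum_{j=0}^Le_j+\mathcal R$, where*
$$\|e_j\|_v\lesssim|\beta_j^*\wedge t_j|_v\quad\text{for every }1\le v\le\infty,\qquad\quad\big[\,\|\mathcal R\|_u\big]_2\lesssim L_un^{-s_0}.$$

**Proof:** By Lemmas 1 and 4 we can write $\hat\beta_j-\beta_j=b'_j+b''_j$, with $|b'_j|_v\le8|\beta_j^*\wedge t_j|_v$ for all $v\ge1$ and $|b''_j|_u\le4|R_j|_u$. To do so, truncate the coordinate of $\hat\beta_j-\beta_j$ of rank $r$ at $2(\beta_j^*\wedge t_j)(r/4)$. Put $e_j=\sum_kb'_{j,k}\psi_{j,k}$. Then
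$$\mathcal R=\sum_{j\le L}\sum_kb''_{j,k}\psi_{j,k}+Q(1)-\sum_{j>L}f_j .$$
Since $\kappa<1/2$ and $s_0<1/2$, the first term contributes at most a constant times
$$L_u\sum_{i=0}^L\delta_i2^{-is_0}\sum_{j\le i}2^{-(i-j)(1/2-\kappa)}\lesssim L_un^{-s_0}.$$
Lemma 2 and Lemma 3(b) with $j=0$ give
$$[Q(1)]_2\lesssim n^{-1/2}\|F_L\|_2\lesssim n^{-1/2}\sum_{i=0}^L2^{i(\kappa-s_0)}\lesssim n^{-s_0}.$$
The last term has $L_u$ norm $\lesssim n^{-s_0}$ by (11). $\square$

### 4.4 Size of the Thresholds and Summation over Levels

**Lemma 5** *Let $f\in\mathcal B^\sigma_{p,q}(1)$.*

*(a) Suppose $p\vee1<u<\infty$, $-1/u<\alpha<0$ and $\alpha\le a$. Let $\vartheta\le\min(\alpha+1/u,|\alpha|/2)$. There are random variables $Y_l\ge0$, $l\ge0$, such that*
$$t_j(r)\le\delta_jY_l\ \text{ whenever } r2^{-j}\ge2^{-l},\qquad\quad [Y_l]_\gamma\lesssim2^{-l\alpha}\bar c_l\ \text{ for each }1\le\gamma<\infty.$$

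*(b) Suppose $a\ge0$, $p\le u$ and $s>0$. There is a random $W\ge1$ with $[W]_2\lesssim1$ such that $t_j(r)\le WH\delta_j\sqrt L$ whenever $2^j\le n/L$.*

**Proof:** (a) We have $V_j^{**}(M)\le I^{**}(M2^{-j})$. Grouping the values of $M2^{-j}$ dyadically shows that the first assertion holds with
$$Y_l=2\lambda\sum_{i=0}^l(l-i+2)\,I^{**}(2^{-i}).$$
Put $\chi=I/g$. Since $d(x)$ is centered Gaussian, $[\chi(x)]_\gamma\lesssim1$ uniformly in $x$. By Minkowski's inequality, $[\,\|\chi h\|_v]_\gamma\lesssim\|h\|_v$ for deterministic $h$ and $1\le v<\infty$.

Now $I\le\sum_{i\ge-1}\chi\cdot(|f_i|*K)$. Apply (5) to the $i$-th term with exponent $v_i=u$ for $i\ge l$ and $v_i=2/|\alpha|$ for $i<l$. By (6) and $\alpha\le a$,
$$[I^{**}(2^{-l})]_\gamma\lesssim2^{-l\alpha}\sum_ic_i\,2^{(l-i)(\alpha+1/v_i)}\le2^{-l\alpha}\bar c_l .$$
The bound for $Y_l$ follows from (7), because $\vartheta<|\alpha|$.

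(b) Let $u'$ be conjugate to $u$, so that $\|\eta_L\|_{u'}\lesssim n^{1/u}$. By (6),
$$\|F_L\|_\infty\le\sum_{i\le L}\|f_i\|_\infty+\|\eta_L\|_{u'}\sum_{i>L}\|f_i\|_u\lesssim\sum_{i\le L}c_i2^{-ia}+n^{-a}\lesssim H .$$
Hence $EV_{j,k}\lesssim H$. By Lemma 2, the variable $V_{j,k}-EV_{j,k}$ has $\sum\mu_i^2\lesssim H^2\delta_j^2$ and $\max|\mu_i|\lesssim H\delta_j^2$. When $\delta_j^2\le1/L$, (10) gives, for a small constant $c>0$,
$$E\exp\{cL(V_{j,k}-EV_{j,k})/H\}\le e^L .$$
There are at most $2n\le2e^L$ such pairs $(j,k)$. So the maximum of $(V_{j,k}-EV_{j,k})/H$ over them exceeds $x$ with probability at most $2e^{-L(cx-2)}$. It follows that $[\max V_{j,k}]_2\lesssim H$. Finally, $\Lambda_j(\log(e2^j))\lesssim\delta_j\sqrt L$ at these levels. $\square$

On the two boundaries the triangle inequality over levels is too crude. We replace it by a standard real interpolation estimate (compare Bergh and Löfström, 1976, Chapter 3), whose proof is short.

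**Lemma 6** *Let $1\le u_0<u<u_1<\infty$, and let $w_j>0$ satisfy $w_{j+1}\le cw_j$ for a fixed $c<1$. If finitely many functions satisfy $\|e_j\|_v\le\tau_jw_j^{1/v}$ for $v=u_0,u_1$, then*
$$\Big\|\sum_je_j\Big\|_u^u\lesssim\sum_j\tau_j^uw_j .$$

**Proof:** Put $h=\sum e_j$ and $k(x)=\min(x^{1/u_0-1/u},x^{1/u_1-1/u})$. By (5),
$$w^{1/u}h^{**}(w)\le\sum_j\tau_jw_j^{1/u}k(w_j/w).$$
Geometric decay gives $\sum_jk(w_j/w)\lesssim1$. By Hölder's inequality, $w\,h^{**}(w)^u\lesssim\sum_j\tau_j^uw_j\,k(w_j/w)$. Integrate against $dw/w$ and use (5) again. $\square$

### 4.5 Proof of Theorem 1

**Reductions.** In the regular zone we may assume $p\vee1<u<\infty$. Indeed, if $p\ge u$, first replace $p$ by $u$, which enlarges the ball. Then increase the loss exponent slightly, which enlarges the loss and keeps the parameters in the regular zone. In the peak zone and on its boundary, $p\vee1<u<\infty$ holds automatically. In the sparse zone and on its boundary, $p\le u$ and $u>2$. In all cases we now have $s=a+1/u$.

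For $u<\infty$, take $s_0=\nu$ in the regular case, $s_0=s/(2a+1)$ in the two sparse cases, and $s_0=s$ in the two peak cases. Then $s_0\le s$ and $s_0<1/2$. For $u=\infty$, take $s_0$ strictly between $a/(2a+1)$ and $a\wedge\frac12$.

By (6), assumption (11) holds, and $L_un^{-s_0}\lesssim\rho_n$. By Theorem 3 it remains to prove
$$\Big[\,\Big\|\sum_{j\le L}e_j\Big\|_u\Big]_2\lesssim\rho_n .$$

**Regular and peak zones.** For $\alpha$ as in Lemma 5(a), put
$$\mu=\frac{\sigma+1/2}{\alpha+1/p}>1,\qquad \Theta=\frac12-\mu\Big(\alpha+\frac1u\Big).$$
If $a<0$, take $\alpha=a$. Then $\Theta=(1-s/\nu)/2$. If $a\ge0$, we are in the regular zone, and $\Theta\to(1-p(2\sigma+1)/u)/2<0$ as $\alpha\uparrow0$. In that case fix $\alpha$ with $\Theta<0$. Thus $\Theta$ is negative in the regular zone, positive in the peak zone, and zero on the peak boundary.

Choose $p\vee1<u_0<u<u_1<1/|\alpha|$, and choose $\vartheta$ as in Lemma 5(a) with $\vartheta<\alpha+1/u_1$. Put
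$$\bar Y_l=\sum_{i\ge l}2^{-(i-l)/u_1}Y_{i+1}.$$
By (7), $[\bar Y_l]_\gamma\lesssim2^{-l\alpha}\bar c_l$.

Fix an integer $l\ge0$. On the ranks with $2^{-i-1}<r2^{-j}\le2^{-i}$ and $i\ge l$, bound $\beta_j^*\wedge t_j$ by $\delta_jY_{i+1}$. On the ranks with $r2^{-j}>2^{-l}$, bound it by (6). For $v\in[u_0,u_1]$ this gives
$$\|e_j\|_v\lesssim2^{-l/v}\big(\delta_j\bar Y_l+c_j2^{-j\sigma+l/p}\big), \tag{20}$$
and the second term is absent when $l=0$.

Let $J=L/(2\sigma+1)$, so that $\delta_J=2^{-J\sigma}=n^{-\nu}$. For $j\le J$ take $l=0$. These levels contribute $\lesssim\sum_{j\le J}\delta_j\lesssim n^{-\nu}$.

For $J<j\le L$, take $l_j=\lceil\mu(j-J)\rceil$, which is strictly increasing in $j$. Let $w_j=2^{-l_j}$, and let $\tau_j$ be the bracket in (20) with $l=l_j$. The definition of $\mu$ balances its two terms:
$$[\tau_jw_j^{1/u}]_\gamma\lesssim n^{-\nu}\,2^{\Theta(j-J)}\,(\bar c_{l_j}+c_j). \tag{21}$$

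- If $\Theta<0$, the sum of (21) over $j$ is $\lesssim n^{-\nu}$.
- If $\Theta>0$, the sum is $\lesssim n^{-\nu}2^{\Theta(L-J)}=n^{-s}$, because $L-J=2\nu L$.
- If $\Theta=0$, apply Lemma 6 pathwise, and then Minkowski's inequality with $\gamma=u\vee2$. This gives
$$\Big[\,\Big\|\sum_{J<j\le L}e_j\Big\|_u\Big]_2\lesssim n^{-\nu}\Big(\sum_{J<j\le L}(\bar c_{l_j}+c_j)^u\Big)^{1/u}\lesssim n^{-\nu}L^{(1/u-1/q)_+}.$$

**Sparse zone.** Now define $J$ by
$$2^{J(2a+1)}=\frac{n}{H^2L}. \tag{22}$$
Then $2^J\le n/L$ and $2^{-Js}=(H^2L/n)^{s/(2a+1)}$. The levels $j>J$ contribute $\lesssim\sum_{j>J}|\beta_j|_u\lesssim2^{-Js}$.

For $j\le J$, Lemma 5(b) gives $t_j\le W\tau_j$, where now $\tau_j=2^{j/2-J(a+1/2)}$. If $u=\infty$, we conclude from $\sum_{j\le J}\tau_j\lesssim2^{-Ja}=2^{-Js}$.

If $u<\infty$, put $w_j=(\bar c_j2^{-j\sigma}/\tau_j)^p$. By (7), $w_{j+1}\le2^{-\sigma p}w_j$. Since $(x\wedge t)^v\le t^{v-p}x^p$, we have $\|e_j\|_v\lesssim W\tau_jw_j^{1/v}$ for every finite $v\ge p\vee1$. Moreover
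$$\tau_j^uw_j=\bar c_j^{\,p}\;2^{-Jsu}\;2^{-(J-j)(u-p(2\sigma+1))/2}.$$
For $u>p(2\sigma+1)$, the triangle inequality gives the bound $W2^{-Js}$. For $u=p(2\sigma+1)$, Lemma 6 gives
$$\Big\|\sum_{j\le J}e_j\Big\|_u\lesssim W2^{-Js}\Big(\sum_{j\le J}\bar c_j^{\,p}\Big)^{1/u}\lesssim W2^{-Js}L^{(1-p/q)_+/u}.$$
Since $[W]_2\lesssim1$, Theorem 1 follows. $\square$

### 4.6 Proof of Theorem 2

The least favorable spectra may be very far from constant. We bound their Kullback–Leibler divergences by comparison with a first-order autoregression. Let $P_f$ be the law of $(X_1,\dots,X_n)$.

**Lemma 7** *Let $G(x)=h(1+|x|/w)^{-2}$, with $h>0$ and $0<w\le1$. Let $f^{(1)},f^{(2)}\ge G$ be bounded spectral densities, and put $\phi=(f^{(1)}-f^{(2)})/G$. Then, with an absolute constant,*
$$\mathrm{KL}(P_{f^{(1)}},P_{f^{(2)}})\lesssim n\|\phi\|_2^2+\|\phi\|_\infty^2 .$$

**Proof:** Put $z=e^{2\pi ix}$ and $\varrho=1-w$. Then $|z-\varrho|^2=w^2+4\varrho\sin^2\pi x\asymp(w+|x|)^2$. So for a suitable $b>0$, the function $G_0=b/|z-\varrho|^2$ satisfies $G_0\le G\lesssim G_0$.

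Let $\Gamma_0,\Gamma_1,\Gamma_2$ be the covariance matrices of $G_0,f^{(1)},f^{(2)}$, and let $\mathsf D=\Gamma_1-\Gamma_2$. The sum of the two directed divergences equals $\frac12\operatorname{tr}(\Gamma_1^{-1}\mathsf D\Gamma_2^{-1}\mathsf D)$. Since $\Gamma_1,\Gamma_2\ge\Gamma_0$, this is at most $\frac12\|\Gamma_0^{-1/2}\mathsf D\Gamma_0^{-1/2}\|_{\rm HS}^2$.

The polynomials in $z$ of degree less than $n$ have the following orthonormal basis in $L_2(G_0)$: a constant $\pi_0$, and $\pi_t=b^{-1/2}z^{t-1}(z-\varrho)$ for $1\le t<n$. Note that $|\pi_t|^2G_0=1$ for $t\ge1$. With $\phi_0=(f^{(1)}-f^{(2)})/G_0$, Bessel's inequality bounds the squared Hilbert–Schmidt norm as follows:
$$\sum_{t,t'}\Big|\int\phi_0\pi_t\overline{\pi_{t'}}\,G_0\Big|^2\le\sum_t\int\phi_0^2|\pi_t|^2G_0\le\|\phi_0\|_\infty^2+(n-1)\|\phi_0\|_2^2 .\qquad\square$$

**Lemma 8** *Let $\bar f\ge0$ be an even trigonometric polynomial with $\|\bar f\|_{\sigma,p,q}\lesssim1$. Let $\mathcal J\subset\{1,\dots,L\}$ be a set of levels, consisting of one level if $u\in\{1,\infty\}$. For $j\in\mathcal J$, take $h_j>0$, $w_j\in(0,1]$ and integers $m_j\ge1$, $M_j\ge4$. Put $\tau_j=h_j\delta_j\sqrt{\log M_j}$. Assume:*

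*(i) $\bar f\gtrsim G_j:=h_j(1+|x|/w_j)^{-2}$ for each $j\in\mathcal J$;*

*(ii) for each $j\in\mathcal J$ one can select $m_jM_j$ intervals $\Delta_{j,k}\subset[0,w_j/2]$, with all selected intervals of all levels disjoint;*

*(iii) $\sum_{j\in\mathcal J}\delta_j\sqrt{\log M_j}\lesssim1$;*

*(iv) $\|(2^{ja}m_j^{1/p}\tau_j)_{j\in\mathcal J}\|_{\ell_q}\lesssim1$.*

*Then*
$$\inf_{\tilde f}R_n\big(\tilde f,\mathcal B^\sigma_{p,q}(1)\big)^{1/2}\gtrsim\big\|\big(\tau_j(m_j2^{-j})^{1/u}\big)_{j\in\mathcal J}\big\|_{\ell_u}.$$

**Proof:** Divide the selected indices at level $j$ into $m_j$ blocks of size $M_j$. Choose one index in every block, uniformly and independently, and let $S_j$ be the set chosen at level $j$. For a small constant $\epsilon>0$, put
$$f=\bar f+\epsilon\sum_{j\in\mathcal J}\tau_j\sum_{k\in S_j}\big(\psi_{j,k}+\psi_{j,2^j-1-k}\big).$$
This function is even, and $\|f\|_{\sigma,p,q}\lesssim1$ by (iv). By scaling, it suffices to bound the Bayes risk of this prior from below.

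Every selected index and its mirror image satisfy $|x_{j,k}|\le w_j/2$, and $2^{-j}\le w_j$. Hence $1+|x|/w_j\le2(1+2^j|x-x_{j,k}|)$, and the decay of the wavelet gives
$$|\psi_{j,k}(x)|\lesssim h_j^{-1}G_j(x)\,(1+2^j|x-x_{j,k}|)^{-2}. \tag{23}$$
By (i), (iii) and (23), $|f-\bar f|\le\bar f/2$ when $\epsilon$ is small. So $f$ is a spectral density and $f\gtrsim G_j$ for each $j$.

Suppose two such functions differ in one block at level $j$. By Lemma 7 and (23), their divergence is
$$\lesssim\epsilon^2(\tau_j/h_j)^2(n2^{-j}+1)\le2\epsilon^2\log M_j .$$
Take $\epsilon$ so small that the divergence is at most $\frac14\log M_j$. Condition on the other blocks and apply Fano's inequality. Any guess of the chosen index in a block is then wrong with probability at least $1-(\frac14\log M_j+\log2)/\log M_j\ge1/4$.

Given $\tilde f$, which we may assume to lie in $L_u$, guess in each block the index that maximizes $\beta_{j,k}(\tilde f-\bar f)$. A wrong guess forces $|\beta_{j,k}(\tilde f-f)|\ge\epsilon\tau_j/2$ for some $k$ in that block. For $u=\infty$, fact [4] of Section 2.1 finishes the proof.

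For $u<\infty$ we use
$$\sum_{\text{selected }(j,k)}2^{-j}|\beta_{j,k}(h)|^u\lesssim\|h\|_u^u .$$
For one level this is fact [4]. For several levels we have $u>1$. Then it follows from the Hardy–Littlewood maximal theorem, since the selected intervals are disjoint and $|\beta_{j,k}(h)|$ is bounded by a constant times the maximal function of $h$ at every point of $\Delta_{j,k}$.

Thus $\|\tilde f-f\|_u^u\gtrsim\Sigma$, where $\Sigma$ is the sum of $2^{-j}\tau_j^u$ over the wrongly guessed blocks. With $\Sigma_0=\sum_jm_j2^{-j}\tau_j^u$, we have $\Sigma\le\Sigma_0$ and $E\Sigma\ge\Sigma_0/4$. Therefore $E\Sigma^{1/u}\ge\Sigma_0^{1/u}/4$. $\square$

**Background spectra.** Fix an integer $N_0$ with $2N_0-2>1/p$, and let
$$\Phi_i(x)=\Big(\frac{\sin\pi2^ix}{2^i\sin\pi x}\Big)^{2N_0}.$$
This is an even nonnegative trigonometric polynomial of degree less than $N_02^i$. It is $\gtrsim1$ on $|x|\le2^{-i-1}$, and it is $\lesssim(1+2^i|x|)^{-2N_0}$ everywhere. For $a>-1$ and $b_i\ge0$,
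$$\Big\|\sum_{i=0}^Lb_i2^{-ia}\Phi_i\Big\|_{\sigma,p,q}\lesssim\|b\|_{\ell_q}. \tag{24}$$
To see this, note that $\beta_j(\Phi_i)=0$ for $j>i+i_0$, where $i_0$ depends only on $N_0$. For $j\le i+i_0$, the two decay bounds give
$$|\beta_{j,k}(\Phi_i)|\lesssim2^{j-i}(1+2^j|x_{j,k}|)^{-(2N_0-2)} .$$
So the function in (24) has $c_j\lesssim\sum_{i\ge j-i_0}b_i2^{-(i-j)(1+a)}$ for all $j\ge-1$. Convolution with a geometric sequence is bounded on $\ell_q$, which proves (24).

We now choose the parameters in Lemma 8. We may assume that $n$ is large, since the minimax risk is nonincreasing in $n$.

**Regular zone.** Take $\bar f=1$ and one level with $2^j\asymp n^{1/(2\sigma+1)}$. Let $h_j=w_j=1$, $M_j=4$ and $m_j=2^{j-3}$. Condition (iv) reads $2^{j\sigma}\delta_j\lesssim1$, and the lower bound has order $\delta_j\asymp n^{-\nu}$.

**Peak zone.** The construction needs only $-1<a\le0$. It uses a narrow peak, as Birgé (2014) does for probability densities. In (24) take $b_i=2^{-(L-i)(1+a)}$. This gives $\bar f$ of bounded norm with
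$$\bar f(x)\gtrsim n^{-a}(1+n|x|)^{-1}.$$
Take $\mathcal J=\{L\}$, $h_L=n^{-a}$, $w_L=8/n$, $m_L=1$ and $M_L=4$. Conditions (i)–(iv) hold, and the lower bound has order $n^{-a-1/u}=n^{-s}$.

The same construction settles the peak boundary when $q\le u$. It also settles $s\le0$. In that case $p<u$ and $u>1$, and the ball contains the ball of smoothness $1/p-1/u$. For the latter, $a=-1/u\in(-1,0]$, and the bound is a positive constant.

**Peak boundary, $q>u$.** In (24) take $b_i=L^{-1/q}$, so that $\bar f(x)\gtrsim L^{-1/q}(|x|+1/n)^a$. With $J=L/(2\sigma+1)$, let
$$\mathcal J=\{j:J\le j\le L-10\sigma\},\qquad w_j=2^{-(j-J)/(2\nu)},\qquad h_j=L^{-1/q}w_j^a .$$
Then $2^jw_j=\delta_j^{-1/\sigma}\ge32$. Take $M_j=4$ and $m_j=\lfloor2^jw_j/32\rfloor$.

Condition (i) holds because $w_j\ge1/n$ and $-1<a<0$. For (ii), select intervals inside $[w_j/4,w_j/2)$; these sets are disjoint because $w_{j+1}<w_j/2$. Condition (iii) is a geometric sum. Finally, using $s=\nu$,
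$$2^{ja}m_j^{1/p}\tau_j\asymp L^{-1/q}(2^jw_j)^\sigma\delta_j=L^{-1/q},$$
$$\tau_j(m_j2^{-j})^{1/u}\asymp L^{-1/q}w_j^s\delta_j=L^{-1/q}n^{-s}.$$
Since $|\mathcal J|\asymp L$, condition (iv) holds and the lower bound has order $n^{-s}L^{1/u-1/q}$.

**Sparse zone.** Define $J$ by (22), so that $J\asymp L$. Take $h_j=H$, $w_j=w=2^{-J/4}$ and $M_j=\lceil2^{J/4}\rceil$. Then $\tau_j\asymp2^{j/2-J(a+1/2)}$.

If $H=1$, let $\bar f=1$. Otherwise $a=0$ and $q>1$, and we let
$$\bar f=1+L^{-1/q}\sum_{i=0}^L\Phi_i ,$$
which has bounded norm by (24). In that case $\bar f\gtrsim H$ on $|x|\le\sqrt w$, while $G_j\le Hw\lesssim1$ elsewhere. So (i) holds in both cases. Condition (iii) holds for any set of levels $j\le J$, because $2^J\le n/L$.

Take the single level $j=\lfloor J\rfloor$ with $m_j=1$. Conditions (ii) and (iv) hold, and the lower bound has order $2^{-Js}$. This settles the sparse zone, and also its boundary when $q\le p$.

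**Sparse boundary, $q>p$.** Keep $\bar f,h_j,w_j,M_j$ from the previous case. For a small fixed $\epsilon_0>0$, take
$$\mathcal J=\{j:(1-2\epsilon_0)J\le j\le(1-\epsilon_0)J\},\qquad m_j=\big\lfloor L^{-p/q}\,2^{(J-j)p(a+1/2)}\big\rfloor .$$
For large $n$ we have $m_j\ge1$. If $\epsilon_0$ is small enough, then
$$\sum_{j\in\mathcal J}m_jM_j2^{-j}\lesssim L2^{-J/2}=o(w).$$
So (ii) is met by placing the intervals consecutively from $0$, coarse levels first.

We have $2^{ja}m_j^{1/p}\tau_j\lesssim L^{-1/q}$, which gives (iv). On this boundary $p(a+1/2)=u/2-1$, and therefore
$$\tau_j^um_j2^{-j}\asymp L^{-p/q}2^{-Jsu}.$$
Since $|\mathcal J|\asymp L$, the lower bound has order $2^{-Js}L^{(1-p/q)/u}$. This completes the proof of Theorem 2. $\square$
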